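# Sampling-Based Reachability in Volume: Folding, Autonomy, and a Quadratic Horizon Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Tabbara, Sibai and Mallada showed that about $e^{nLT}$ trajectory endpoints recover the time-$T$ reachable set of an $L$-Lipschitz system in $\mathbb R^n$ to fixed Hausdorff accuracy. We determine the cost of also requiring a small volume error, that is, a symmetric difference of small Lebesgue measure. We work in their family: autonomous dynamics, an initial set whose complement has positive reach, and a sampling density bounded below. We take the state space to be a fixed ball that admits an initial set with a flat face. For a small fixed error and $T\to\infty$, the minimax sample complexity is $e^{(E_n+o(1))LT}$, where $E_n=n^2-n+1$ for $n\ge3$ and $E_2=7/2$. The lower bound holds for a known initial set under uniform sampling. For $n\ge3$ it survives the observation of whole trajectories, and even adaptive sampling needs $e^{((n-1)^2-o(1))LT}$ trajectories. For time-varying dynamics the exact exponent is $n^2$.

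## 1 Introduction

A reachable-set estimate should cover the states that can be reached and leave the others free. Volume measures both failures: missed volume is unsafe, and excess volume is conservative. It is also used in practice, for instance through the intersection over union of an estimate and the true set [4].

Liu et al. [1] prove that $\tilde{\mathcal O}((e^{LT}/r)^n)$ endpoint samples give Hausdorff accuracy $r$, with a matching minimax lower bound. Hausdorff accuracy does not control volume, since a finely folded set is Hausdorff-close to the region it is folded into. We ask whether their guarantee can be strengthened to include volume at a comparable cost. It cannot: the horizon exponent becomes quadratic in $n$. In dimension eight it rises from $8$ to $57$.

**Contributions.** All results concern a fixed bounded state space and long horizons. The lower bounds use an initial set with a flat face and a small fixed error.

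1. **Unavoidability.** Every estimator needs $e^{(E_n-o(1))LT}$ i.i.d. endpoints, where $E_n=n^2-n+1$ for $n\ge3$ and $E_2=7/2$. The hard instances differ only in the vector field.
2. **Sample complexity.** A minimum-volume estimator attains this exponent over the whole family of [1].
3. **Adaptive sampling.** For $n\ge3$, adaptively chosen trajectories still cost $e^{((n-1)^2-o(1))LT}$.
4. **The value of autonomy.** For time-varying fields the exponent is exactly $n^2$, so time invariance gives a strict but limited gain.

**Closely related work.** The closest results are [1] and its extension [2] to one-sided Lipschitz fields and initial sets with corners. Both concern Hausdorff distance, and their hard instances vary the initial set under a fixed linear flow. Liebenwein et al. [3] give a sampling algorithm with a volume-coverage guarantee. The upper bound of [1] implies the exponent $n^2$ for volume (Theorem 4). We know of no earlier horizon-dependent lower bound for this loss. Appendix A credits the techniques we borrow.

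**Notation.** We write $|A|$ for Lebesgue measure, $\#A$ for cardinality, $A\triangle B$ for symmetric difference, and $\mathcal B_r(A)$ for the closed $r$-neighborhood. The unit ball has volume $\omega_n$. Positive constants $C,c$ may change between occurrences. They depend only on $n,\mathcal X,R,r_0$ and, in lower bounds, on the set $S_0^\flat$ introduced below. We write $A\asymp B$ when $cB\le A\le CB$.

## 2 Problem Formulation

Let $\varphi_t$ be the flow of $\dot x=F(x)$ on $\mathcal X\subset\mathbb R^n$, and let $S_T=\varphi_T(S_0)$. An estimator receives $Y_i=\varphi_T(X_i)$, where $X_1,\dots,X_N$ are i.i.d. with law $P_0$. It returns a set $\widehat S_N$ whose indicator is jointly measurable in the data and the point. The law of $Y_i$ is denoted $P_T$.

**Definition 1** (Problem family [1]). The family $\mathcal F_{R,L,r_0,\rho}$ consists of the triples $(S_0,F,P_0)$ such that:

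1. $S_0\subset\mathcal X$ is open and $|S_0|=\omega_nR^n$;
2. $\operatorname{reach}(S_0^c)\ge r_0$, meaning that every point at distance less than $r_0$ from $S_0^c$ has a unique nearest point in $S_0^c$;
3. $F$ is $L$-Lipschitz on $\mathcal X$;
4. $P_0$ has support $\overline{S_0}$ and a density that is at least $\rho/|S_0|$ on $S_0$, where $\rho\in(0,1]$.

**Assumption 1** (Bounded state space). We have $n\ge2$, and $\mathcal X$ is a closed ball that does not depend on $T$. Every instance satisfies $\varphi_t(\overline{S_0})\subseteq\mathcal X$ for $0\le t\le T$.

This assumption is in force throughout. It prevents volume errors from growing merely because the whole set is dilated.

**Assumption 2** (A flat face). Some set $S_0^\flat$ satisfying items 1 and 2 coincides with a half-space near one of its boundary points, and that point is interior to $\mathcal X$.

A box with rounded edges, as in the robot-arm experiment of [1], has such a face. One is admissible whenever $R>r_0$ and $\mathcal X$ is large enough.

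Let $N_T(\varepsilon,\delta)$ be the least $N$ for which some estimator satisfies
$$P_T^N\big(|\widehat S_N\triangle S_T|\le\varepsilon\big)\ge1-\delta$$
on every instance. The results are stated in terms of
$$d_n=\begin{cases}3/2,&n=2,\\(n-1)^2,&n\ge3,\end{cases}\qquad E_n=n+d_n,\qquad \gamma=1-\frac1{2n+2}.$$

## 3 Reachable Set Approximation in Volume

The exponent $E_n$ has two parts. Describing a reachable set takes about $e^{d_nLT}$ bits. Each bit can cost $e^{nLT}$ samples, because a region of fixed volume may have probability $e^{-nLT}$.

### 3.1 Description Length under Flow Distortion

The boundary of $S_T$ can have area $e^{(n-1)LT}$, so it must be resolved at scale $w\approx e^{-(n-1)LT}$. A grid of that mesh has $w^{-n}$ cells. For an autonomous field we can use orbit tubes instead, and about $w^{1-n}$ of these suffice. The difficulty is to record economically which parts of each tube are reachable, and to handle regions where the field is slow.

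**Proposition 1** (Short outer descriptions). For $LT\ge C$ there is a finite family $\mathcal U$ of Borel sets, independent of the instance, with
$$\log\#\mathcal U\le\exp\big(d_nLT+C(LT)^\gamma\big).$$
For every instance, some $U\in\mathcal U$ satisfies $\overline{S_T}\subseteq U$ and $|U\setminus S_T|\le C(LT)^{-1/2}$.

*Proof.* See Appendix B.3. ∎

### 3.2 Sample Complexity Bounds

**Theorem 1** (Sampling upper bound). Let $LT\ge C$, $\varepsilon\ge C(LT)^{-1/2}$ and $\delta\in(0,1)$. Let $\widehat S_N$ be a member of $\mathcal U$ of least volume among those containing all endpoints. If
$$N\ge\frac{Ce^{nLT}}{\rho\varepsilon}\Big[\exp\big(d_nLT+C(LT)^\gamma\big)+\log\frac1\delta\Big],$$
then, on every instance, $|\widehat S_N\triangle S_T|\le\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix B.4. ∎

For the converse, we build an autonomous flow that inflates part of a boundary layer of thickness about $e^{-nLT}$ to a fixed volume, folding it so that it stays in $\mathcal X$. We then hide independent bits in this layer by perturbing the field.

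**Theorem 2** (Minimax volume lower bound). Under Assumption 2 there is $\varepsilon_0>0$, independent of $L$ and $T$, with the following property. Suppose that $LT\ge C$ and
$$N\le\exp\big(E_nLT-C\sqrt{LT}\big).$$
Then for every estimator there is an instance with $S_0=S_0^\flat$ and $P_0$ uniform on which $|\widehat S_N\triangle S_T|>\varepsilon_0$ with probability greater than $1/3$.

*Proof.* See Appendices B.5 and B.6. ∎

**Corollary 1** (Exact horizon exponent). Under Assumption 2, for fixed $\varepsilon\in(0,\varepsilon_0]$ and $\delta\in(0,1/3]$,
$$\lim_{T\to\infty}\frac{\log N_T(\varepsilon,\delta)}{LT}=E_n.$$

**Remark 1** (Other guarantees). The lower bound applies to outer approximations with excess volume at most $\varepsilon_0$. It also applies to intersection over union at least $|\mathcal X|/(|\mathcal X|+\varepsilon_0)$.

Requiring a fixed Hausdorff accuracy $r$ as well leaves the exponent unchanged. Indeed, intersect the estimator of Theorem 1 with $\mathcal B_r(\{Y_i\})$. By [1, Theorem 1], this neighborhood contains $S_T$ with high probability. On that event the intersection is Hausdorff $r$-accurate and has no larger volume error.

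## 4 Algorithm Design

The lower bound of [1] does not cover adaptive schemes such as adversarial sampling. For volume, neither adaptivity nor richer observations remove the quadratic exponent.

**Theorem 3** (Whole trajectories and adaptive sampling). Let $n\ge3$ and $LT\ge C$, and let Assumption 2 hold. The conclusion of Theorem 2 holds for every randomized method that observes $N$ entire forward trajectories, in each of the following cases.

1. The initial states are i.i.d. uniform on $S_0^\flat$, and $N\le\exp(E_nLT-C\sqrt{LT})$.
2. The initial states are chosen adaptively in $\mathcal X$, and $N\le\exp((n-1)^2LT-C\sqrt{LT})$.

*Proof.* See Appendix B.6. ∎

The simplest estimator, the padded endpoint cloud, has the optimal exponent once the dynamics may depend on time.

**Theorem 4** (Time-varying dynamics). Enlarge the family to fields $F(t,x)$ that are piecewise continuous in $t$ and $L$-Lipschitz in $x$. Let $LT\ge C$.

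1. Let $\varepsilon,\delta\in(0,1)$ and $r=c\varepsilon e^{-(n-1)LT}$. If $N\ge C\rho^{-1}\varepsilon^{-n}e^{n^2LT}\big(LT+\log\frac1{\varepsilon\delta}\big)$, then with probability at least $1-\delta$ the set $\mathcal B_r(\{Y_i\})$ contains $S_T$ and has excess volume at most $\varepsilon$.
2. Under Assumption 2, Theorem 2 holds with $n^2$ in place of $E_n$.

*Proof.* See Appendices B.4 and B.6. ∎

**Table 1.** Coefficient of $LT$ in the logarithm of the sample size, at small fixed error.

| Loss | Dynamics | Sampling | Exponent |
|---|---|---|---|
| Hausdorff [1] | autonomous | i.i.d. | at most $n$ |
| Volume | autonomous, $n=2$ | i.i.d. | exactly $7/2$ |
| Volume | autonomous, $n\ge3$ | i.i.d. | exactly $n^2-n+1$ |
| Volume | time-varying | i.i.d. | exactly $n^2$ |
| Volume | autonomous, $n\ge3$ | adaptive | at least $(n-1)^2$ |

## 5 Conclusion and Future Work

In a bounded state space, adding a volume requirement to the guarantee of [1] changes the horizon exponent from linear to quadratic in the dimension. Two exponents remain open for autonomous systems. One is the exact exponent for adaptive sampling. The other is the exponent for estimates that must contain all of $S_T$ and have small excess volume, which our results place between $E_n$ and $n^2$.

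## 6 Limitations

The bounds are worst-case and asymptotic in $LT$. The hard vector fields depend on $T$, and their second derivatives are not uniformly bounded. The constant $\varepsilon_0$ is small and depends on the dimension and on the flat face. The estimator of Theorem 1 is not computationally efficient.

## References

[1] J. Liu, I. Tabbara, H. Sibai, E. Mallada. On the limits of sampling-based reachability: geometry, dynamics, and sample complexity. CoRL 2026; arXiv:2607.18606.

[2] J. Liu, I. Tabbara, H. Sibai, E. Mallada. Fundamental limits of sampling-based reachability: geometry and flow distortion. arXiv:2610.40473.

[3] L. Liebenwein, C. Baykal, I. Gilitschenski, S. Karaman, D. Rus. Sampling-based approximation algorithms for reachability analysis with provable guarantees. RSS 2018.

[4] Y. Huang, P. Xie, W. Wu, Z. Zeng, A. Alanwar. Data-driven reachability analysis via diffusion models with PAC guarantees. arXiv:2604.00283.

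[5] L. Devroye, G. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38, 1980.

[6] E. Mammen, A. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* 23, 1995.

[7] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.* 24, 1987.

[8] P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296, 1983.

[9] M. Freedman, Z.-X. He. Factoring the logarithmic spiral. *Invent. Math.* 92, 1988.

[10] P. Koskela, S. Rohde. Hausdorff dimension and mean porosity. *Math. Ann.* 309, 1997.

[11] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93, 1959.

[12] E. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

## Appendix A Further Related Work

The padded cloud is the estimator of Devroye and Wise [5]. Entropy-based set estimation in symmetric difference is classical [6]. Our passage from Proposition 1 to Theorem 1 is the Occam argument [7], and our testing step is Assouad's method [8].

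Rotating a small region at low distortion by a slow logarithmic spiral is a standard device in bi-Lipschitz geometry; see [9]. Lemma 2 is a mean-porosity argument in the spirit of [10]. Lemma 5 uses the usual multiscale coding of metric entropy theory.

## Appendix B Proofs and Auxiliary Results

Rescale time so that $L=1$, put $K=e^T$, and assume that $T$ is large. We use Kirszbraun's theorem: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ extends to $\mathbb R^n$ with the same constant.

### B.1 Flow Estimates and Initial Geometry

Some trajectory stays in $\mathcal X$ for unit time, so $\|F\|\le3\operatorname{diam}\mathcal X$ on $\mathcal X$. Let $\Omega$ be the concentric ball whose radius is larger by this amount. Set $F=0$ outside $\Omega$ and extend. Then $F$ is bounded and $1$-Lipschitz on $\mathbb R^n$, and $\Omega$ is invariant.

By Grönwall's inequality, $\varphi_t$ is $e^{|t|}$-Lipschitz for $t\in\mathbb R$, so $|\varphi_tA|\le e^{n|t|}|A|$. Also $\|F(\varphi_tx)\|\le e^{|t|}\|F(x)\|$, and $\|\varphi_tx-x-tF(x)\|\le(e^{|t|}-1-|t|)\|F(x)\|$. Hence
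$$\|\varphi_tx-x\|\ge\tfrac14|t|\,\|F(x)\|\qquad(|t|\le1).\tag{1}$$
Write $W_s=\mathcal B_s(\partial S_0)$.

**Lemma 1** (Initial sets). Let $0<s\le C$. The set $\partial S_0$ is covered by $Cs^{1-n}$ balls of radius $s$, so $|W_s|\le Cs$. Moreover, $Cs^{-(n-1)/2}$ bits specify a compact set within Hausdorff distance $s$ of $\overline{S_0}$.

*Proof.* The reach condition makes $S_0$ a union of open balls of radius $r_0$ [11, Theorem 4.8(6)]. Group their centers by a fixed grid of cubes of diameter $r_0/2$. At most $C$ groups are nonempty.

Place the origin at the center of one cube. The union of the balls in its group is star-shaped, with radial function
$$f(\theta)=\sup_q\Big(\langle q,\theta\rangle+\sqrt{r_0^2-\|q\|^2+\langle q,\theta\rangle^2}\Big),$$
where $q$ ranges over the centers. The functions under the supremum are uniformly bounded in $C^2$. Thus $f$ is Lipschitz, and $\partial S_0$ lies in at most $C$ Lipschitz radial graphs. This proves the first claim.

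Parametrize the sphere by the $2n$ faces of a cube. On each face, $f+C\|\cdot\|^2$ is convex, bounded and Lipschitz. By Bronshtein's theorem [12], uniformly bounded and uniformly Lipschitz convex functions on an $(n-1)$-cube have a sup-norm $s$-net of logarithmic size $Cs^{-(n-1)/2}$. This proves the second claim. ∎

In particular, $\partial S_T=\varphi_T(\partial S_0)$ has measure zero.

### B.2 Exceptional Points

Set $m=\lceil T^\gamma\rceil$ and $\lambda=e^{-3m}$. Write $A\lessapprox B$ if $A\le\lambda^{-C}B$. This notation absorbs constants and powers of $T$.

**Lemma 2** (Slow points). The set of $y$ with $\|F(y)\|\le\lambda$ and $d(y,\partial S_T)\le\lambda$ has volume at most $CT^{-1/2}$.

*Proof.* Choose $y'\in\partial S_T$ within $\lambda$ of $y$, so that $\|F(y')\|\le2\lambda$. Follow its orbit backward for time $T$, arriving on $\partial S_0$. If the speed stays below $e^{-m}$, then $y\in W_{Te^{-m}+\lambda}$. Such points have volume at most $CTe^{-m}$.

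Otherwise, for $m\le j\le2m$, let $t_j$ be the first backward time at which the speed is $e^{-j}$. Let $\ell_j$ be the length traveled by then, and put $t_{2m+1}=0$. We have
$$\ell_j\le\sum_{i=j}^{2m}e^{-i}(t_i-t_{i+1}),\qquad\text{so}\qquad\sum_je^j\ell_j\le2T.$$
Thus $e^j\ell_j\le4T/m$ for at least $m/2$ indices. For each of them, $y$ belongs to the neighborhood $N_j$ of radius $5(T/m)e^{-j}$ of the set $\{\|F\|=e^{-j}\}$.

Take a maximal $e^{-j}$-separated subset of $\{\|F\|=e^{-j}\}$. The balls of radius $e^{-j}/3$ about its points are disjoint and lie in
$$A_j=\{\tfrac23e^{-j}\le\|F\|\le\tfrac43e^{-j}\}.$$
Hence $|N_j|\le C(T/m)^n|A_j|$. The $A_j$ are disjoint subsets of $\Omega$. The remaining points therefore have volume at most
$$\frac2m\sum_j|N_j|\le\frac{CT^n}{m^{n+1}}\le CT^{-1/2}.\qquad∎$$

Call $y\in\Omega\setminus\overline{S_T}$ *fast* if $\|F(y)\|>\lambda$. Write $x=\varphi_{-T}y$. The *level* of $y$ is the power of two $a$ with $a<d(x,S_0)\le2a$. Put $w=\lambda^2K^{1-n}$. A fast point is *good* if:

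- **(G1)** $a\ge\lambda K^{-n}$;
- **(G2)** $\varphi_{-T}\mathcal B_w(y)\subseteq\mathcal B_{a/10}(x)$;
- **(G3)** $\{t\in[-\lambda,\lambda]:\varphi_tx\in W_{2a}\}$ has measure at least $\lambda^2$.

**Lemma 3** (Most fast points are good). The fast points that are not good have volume at most $CT\lambda$.

*Proof.* Points violating (G1) lie in $\varphi_T(W_{2\lambda K^{-n}})$, which has volume at most $C\lambda$. There are $O(T)$ remaining levels. Fix one, $a$.

*Condition (G2).* Put $b=w/K\le\lambda a$, and take a maximal $5w$-separated set $\{y_i\}$ of violators. The connected set $\varphi_{-T}\mathcal B_w(y_i)$ contains $x_i=\varphi_{-T}y_i$ and leaves $\mathcal B_{a/10}(x_i)$. It therefore has at least $a/(30b)$ points in that ball at mutual distances at least $3b$.

The $b$-balls about these points lie in $W_{3a}\cap\varphi_{-T}\mathcal B_{2w}(y_i)$. These intersections are disjoint for different $i$, and each has volume at least $cab^{n-1}$. Since $|W_{3a}|\le Ca$, there are at most $Cb^{1-n}$ indices. The violators thus have volume at most $Cw^nb^{1-n}=C\lambda^2$.

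*Condition (G3).* Let $A$ be the set of violators. For any $z$, the set $I=\{t\in[0,\lambda]:\varphi_tz\in A\}$ has measure less than $\lambda^2$. Indeed, fix $t_0\in I$ and put $x=\varphi_{t_0-T}z$. Then $\varphi_{t-t_0}x\in W_{2a}$ for all $t\in I$, and $\varphi_{t_0}z$ violates (G3). By Fubini's theorem,
$$\lambda e^{-n}|A|\le\int_0^\lambda|\varphi_{-t}A|\,dt\le\lambda^2|\Omega|.$$
So $|A|\le C\lambda$. Summing over levels completes the proof. ∎

### B.3 Description of the Reachable Set

Divide the good points into classes according to their level $a$ and the power of two $v$ with $v<\|F(\varphi_{-T}y)\|\le2v$. Since $\lambda/(2K)\le v\le C$, there are $O(T^2)$ classes.

Say that $P\subseteq A$ *$s$-traces* $A$ if every point of $A$ is within $s$ of $\varphi_tp$ for some $p\in P$ and $|t|\le2\lambda$. Let $\mathcal T(A,s)$ be the least size of such a set.

**Lemma 4** (Counting tubes). For a class $G$ with parameters $a,v$,
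$$\mathcal T(G,s)\lessapprox s^{1-n}\quad(0<s\le C),\qquad\mathcal T(\varphi_{-T}G,s)\lessapprox \frac{s^{2-n}}v\quad\Big(\frac a{100}\le s\le C\Big).$$

*Proof.* In either set, successively choose points not traced by the earlier choices. The tubes $\bigcup_{|t|\le\lambda}\mathcal B_{s/4}(\varphi_tp)$ about the chosen points are disjoint. Otherwise, flowing back from an intersection would give $\|p'-\varphi_{t-t'}p\|\le e^\lambda s/2\le s$.

By (1), a given point belongs to $\mathcal B_{s/4}(\varphi_tp)$ for a set of times in $[-\lambda,\lambda]$ of measure at most $Cs/\|F(p)\|$. Fubini's theorem then gives, for measurable $I\subseteq[-\lambda,\lambda]$,
$$\Big|\bigcup_{t\in I}\mathcal B_{s/4}(\varphi_tp)\Big|\ge c\,|I|\,\|F(p)\|\,s^{n-1}.$$
For $G$, take $I=[-\lambda,\lambda]$ and use $\|F(p)\|>\lambda$. For $\varphi_{-T}G$, take the times in (G3). The corresponding balls lie in $W_{2a+s}$, which has volume at most $Cs$. ∎

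**Lemma 5** (Coding orbits). Let $A\subseteq\Omega$ be nonempty, with $\|F\|\le u$ on $A$, and let $e^{-CT}\le b\le C$. Put $s_j=2^jb/10$, and let $J$ be the first index with $s_J\ge\operatorname{diam}\Omega$. There is a table of
$$\lessapprox\sum_{j=0}^J\mathcal T(A,s_j)\Big(1+\min\big\{s_j/b,\sqrt{u/b}\big\}\Big)$$
bits with the following property. For each $z\in A$, a further $O(T)$ bits specify a curve within $b$ of $t\mapsto\varphi_tz$ on $[-1,1]$.

*Proof.* Let $P_j$ be a smallest $s_j$-tracing set. Then $J=O(T)$, $\#P_j\le Cs_j^{-n}\le e^{CT}$, and $P_J$ is a single point. Give each $p\in P_j$, $j<J$, a parent $p'\in P_{j+1}$ and a shift $|t_p|\le2\lambda$ with $\|p-\varphi_{t_p}p'\|\le s_{j+1}$. On $[-2,2]$ define
$$\Delta_p(t)=\varphi_tp-\varphi_{t+t_p}p',$$
and for the root put $\Delta_p(t)=\varphi_tp$.

Since $F$ is $1$-Lipschitz, $\|\Delta_p'\|\le Cs_j$ and $\Delta_p'$ is $Cu$-Lipschitz. Linear interpolation on $k$ equal intervals therefore has error at most $C\min\{s_j/k,u/k^2\}$. Error $b/(10(J+1))$ is achieved with
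$$k\le CT\big(1+\min\{s_j/b,\sqrt{u/b}\}\big).$$
Store the nodal values and the shift to precision $b/T^3$, together with the index of the parent. Each item takes $O(T)$ bits.

For $z\in A$, record $p\in P_0$ and a shift $t_z$, to the same precision, with $\|z-\varphi_{t_z}p\|\le s_0$. On $[-1,1]$ the orbit of $z$ is within $es_0<0.3b$ of $\varphi_{t+t_z}p$. The latter is a telescoping sum of shifted functions $\Delta$ along the ancestors of $p$. The shifts total at most $2\lambda(J+1)\le1$. Interpolation contributes at most $0.1b$ to the error, and rounding contributes $O(b/T)$. ∎

**Proof of Proposition 1.** We describe sets that are disjoint from $\overline{S_T}$ and remove them from $\Omega$.

First tile space by cubes of diameter $\lambda$. Record which cubes meeting $\Omega$ are disjoint from $\overline{S_T}$. This takes $\lessapprox1$ bits. By Lemma 2, these cubes cover the points of $\Omega\setminus\overline{S_T}$ that are not fast, except for volume $CT^{-1/2}$.

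Next fix a class $G$ with parameters $a,v$. We store three objects.

- *A table for $G$ at accuracy $w/10$.* By Lemmas 4 and 5, its size is $\lessapprox\sum_js_j^{2-n}/w\lessapprox w^{1-n}\lessapprox K^{(n-1)^2}$.
- *A table for $\varphi_{-T}G$ at accuracy $a/10$.* For $n\ge3$ its size is
$$\lessapprox\sum_j\frac{s_j^{3-n}}{av}\lessapprox\frac{a^{2-n}}v\lessapprox K^{n(n-2)+1}=K^{(n-1)^2}.$$
For $n=2$, the other term of the minimum gives $\lessapprox v^{-1}+(av)^{-1/2}\lessapprox K^{3/2}$.
- *A set $\widetilde S$ within Hausdorff distance $a/10$ of $\overline{S_0}$.* By Lemma 1 this takes $\lessapprox K^{n(n-1)/2}\le K^{(n-1)^2}$ bits.

Let $P$ be a $(w/10)$-tracing set for $G$ with $\#P\lessapprox K^{(n-1)^2}$. For each $p\in P$, use the tables to specify curves satisfying
$$\|\xi_p(t)-\varphi_tp\|\le w/10,\qquad\|\zeta_p(t)-\varphi_{t-T}p\|\le a/10\qquad(|t|\le2\lambda).$$
Let $O_G$ be the union of the open balls of radius $w/4$ about $\xi_p(t)$, over all $p\in P$ and $|t|\le2\lambda$ such that $d(\zeta_p(t),\widetilde S)>a/2$.

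Suppose that $\|z-\varphi_tp\|\le w/2$ with $|t|\le2\lambda$. Then $\varphi_{-t}z\in\mathcal B_w(p)$. Applying (G2) at $p$ and flowing for time $t$ gives $\|\varphi_{-T}z-\varphi_{t-T}p\|\le a/5$. Hence
$$\big|d(\varphi_{-T}z,S_0)-d(\zeta_p(t),\widetilde S)\big|\le 2a/5.\tag{2}$$

If $z\in O_G$, then (2) gives $d(\varphi_{-T}z,S_0)>a/10$. So $O_G$ is disjoint from $\overline{S_T}$.

If $z\in G$, choose $p,t$ with $\|z-\varphi_tp\|\le w/10$. Then (2) gives $d(\zeta_p(t),\widetilde S)>3a/5$, and $\|z-\xi_p(t)\|\le w/5$. So $G\subseteq O_G$.

Let $U$ be $\Omega$ minus the recorded cubes and all the sets $O_G$. It contains $\overline{S_T}$, and $|U\setminus S_T|\le CT^{-1/2}$ by Lemmas 2 and 3. It is obtained from $\lessapprox K^{d_n}$ bits by a rule that does not depend on the instance. Take $\mathcal U$ to be the family of all sets so described. ∎

### B.4 Sample Complexity Upper Bounds

**Proof of Theorem 1.** For measurable $A\subseteq S_T$ we have $P_T(A)\ge\rho K^{-n}|A|/|S_0|$. A member of $\mathcal U$ that misses more than $\varepsilon/3$ of the volume of $S_T$ therefore contains all endpoints with probability at most $\exp(-N\rho\varepsilon K^{-n}/(3|S_0|))$. By a union bound, $|S_T\setminus\widehat S_N|\le\varepsilon/3$ with probability at least $1-\delta$.

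The set given by Proposition 1 contains all endpoints, so $|\widehat S_N|\le|S_T|+\varepsilon/3$. Hence
$$|\widehat S_N\triangle S_T|=|\widehat S_N|-|S_T|+2|S_T\setminus\widehat S_N|\le\varepsilon.\qquad∎$$

**Proof of Theorem 4, part 1.** By [1, Theorem 1], for $r\le2Kr_0$ we have $\overline{S_T}\subseteq\mathcal B_r(\{Y_i\})$ with probability at least $1-\delta$ once
$$N\ge\rho^{-1}(4KR/r)^n\big[n\log(8KR/r)+\log(1/\delta)\big].$$
The only property of the dynamics used in that proof is that $\varphi_T$ is $K$-Lipschitz. This also holds for time-varying fields.

The excess lies in $\mathcal B_r(\partial S_T)$. By Lemma 1, $\partial S_T=\varphi_T(\partial S_0)$ is covered by $C(K/r)^{n-1}$ balls of radius $r$. So the excess volume is at most $CrK^{n-1}\le\varepsilon$. ∎

### B.5 An Autonomous Folding Flow

Rescaling space preserves Lipschitz constants and multiplies volumes by a constant. We may therefore assume that $Q=[-4-\sqrt n,4+\sqrt n]^n\subseteq\mathcal X$ and that $S_0^\flat\cap Q=\{x_n<0\}\cap Q$. Define
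$$\eta=T^{-1/2},\qquad\mu=e^{-1/\eta},\qquad T'=\frac T{1+C_0\eta},\qquad\kappa=e^{T'},\qquad k=\frac{\mu\kappa}2,$$
$$H_j=k^{j-n}\quad(1\le j\le n),\qquad h=\frac{H_1}\kappa,\qquad v=\frac1\kappa.$$
The constant $C_0$ is fixed in Appendix B.6. For large $T$, the constants in the Lipschitz estimates below do not depend on it. Note that $h=e^{-nT+O(\sqrt T)}$ and $v=e^{-T+O(\sqrt T)}$.

For a smooth diffeomorphism $\Phi$ and a Lipschitz field $G$, the field $\Phi_*G=(D\Phi\,G)\circ\Phi^{-1}$ generates the conjugate flow. Almost everywhere,
$$D(\Phi_*G)\circ\Phi=\big(D\Phi\,DG+D^2\Phi[G,\cdot]\big)(D\Phi)^{-1}.\tag{3}$$
Thus conjugation preserves the bound $\operatorname{Lip}G\le1+O(\eta)$, provided that $D\Phi$ is within $O(\eta)$ of a rotation and $\|D^2\Phi[G,\cdot]\|=O(\eta)$.

Consider the *sources* $z\in\prod_j4H_j\mathbb Z$ with $z_n=0$ and $|z_j|\le1$ for all $j$. Associate with each the box
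$$Q_z=z+\prod_{j<n}\Big[-\frac{H_{j+1}}\kappa,\frac{H_{j+1}}\kappa\Big]\times\Big[-\frac{H_2}\kappa,\frac{H_2}\kappa\Big].$$
Its *core* is $Q_z\cap\{|x_n|\le h\}$, and its *face* is $Q_z\cap\{x_n=0\}$. On $Q_z$ write $s=x_{n-1}-z_{n-1}\in[-v,v]$. The number of sources is $\asymp\prod_{j<n}H_j^{-1}$, so the faces have total area $\asymp(k/\kappa)^{n-1}=\kappa^{-n}/h$.

**Lemma 6** (Folding). The boxes $Q_z$ are disjoint. There is a $(1+C\eta)$-Lipschitz field $F^*$, vanishing outside $Q$, whose flow $\phi_t$ has the following properties.

1. $F^*(x)=x-z$ on $Q_z$.
2. The map $\phi_{T'}$ multiplies the volume of every measurable subset of a core by $\kappa^n$.
3. The map $\phi_{T'}$ sends core points with $s\ge v/2$ outside all the boxes $Q_z$.

*Proof.* **A product field.** Let $f_j$ be the $4H_j$-periodic function equal to $t$ on $[-H_j,H_j]$ and to $2H_j-t$ on $[H_j,3H_j]$. The field $F^0(x)=(f_j(x_j))_j$ is $1$-Lipschitz. It equals $x-z$ on the disjoint boxes $B_z=z+\prod_j[-H_j,H_j]$. Its time-$T'$ map sends $z+\kappa^{-1}(B_z-z)$ onto $B_z$. These small boxes are thinnest in the first coordinate. We rotate them so that they lie flat along $\{x_n=0\}$.

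**Slow twists.** Fix a smooth function $\theta$ equal to $\pi/2$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $j<n$, let $\Psi_j$ act only on the coordinates $(x_j,x_{j+1})$, as follows. If these equal $q+u$ with $q\in4H_j\mathbb Z\times4H_{j+1}\mathbb Z$ and $\|u\|\le H_j$, rotate $u$ by the angle $\theta(\eta\log(\|u\|/H_j))$. Elsewhere $\Psi_j$ is the identity.

This is a smooth volume-preserving diffeomorphism. It is a quarter turn on $\|u\|\le\mu H_j$. Its derivative is within $C\eta$ of a rotation. Its second derivative has norm at most $C\eta/\|u\|$ and vanishes outside the annuli $\mu H_j\le\|u\|\le H_j$.

Put $F^j=(\Psi_j)_*F^{j-1}$ and $H_0=0$. We claim that
$$\operatorname{Lip}F^j\le1+C\eta,\qquad\sup\|F^j-F^0\|\le CH_j.$$
Assume this for $j-1$. Where $\|u\|\le H_j$, components $j$ and $j+1$ of $F^0$ equal $u$. The same components of $F^{j-1}$ therefore have norm at most $\|u\|+CH_{j-1}$.

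On the annuli this is at most $C\|u\|$, because $H_{j-1}\le\mu H_j$. Hence $\|D^2\Psi_j[F^{j-1},\cdot]\|\le C\eta$, and (3) gives the first claim. The second follows because $\Psi_j$ moves points by at most $2H_j$ and $\|(D\Psi_j-I)F^{j-1}\|\le CH_j$.

**Position of the cores.** Let $\Psi=\Psi_{n-1}\circ\dots\circ\Psi_1$. Consider $z+y$ with $|y_1|\le H_2/\kappa$ and $|y_j|\le H_j/\kappa$ for $j\ge2$. This point lies in $B_z$. Inductively, $\Psi_j$ acts on the offset $(y_1,y_{j+1})$. That offset has norm at most $\sqrt2H_{j+1}/\kappa<\mu H_j$, so the action is a quarter turn. Therefore
$$\Psi(z+y)=z+(-y_2,\dots,-y_n,y_1).$$
These images fill $Q_z$, so $Q_z\subseteq\Psi(B_z)$ and $F^{n-1}(x)=x-z$ on $Q_z$. The core is the image of $z+\kappa^{-1}(B_z-z)$.

Since $\Psi$ preserves volume, property 2 holds for $F^{n-1}$. A core point with $s\ge v/2$ has $|y_n|\ge v/2$. At time $T'$ its $\Psi$-preimage is in $B_z$ and has $|y_n|\ge1/2>v$. This gives property 3.

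**Localization.** All the sets $\Psi(B_z)$ lie in $[-3,3]^n$, and $\|F^{n-1}\|\le\sqrt n+1$. Keep $F^{n-1}$ on $[-3,3]^n$, set it to zero outside $Q$, and extend by Kirszbraun's theorem. The three properties are unaffected. ∎

### B.6 Sample Complexity Lower Bounds

**Bumps.** Let $\beta$ denote a fixed smooth cutoff in the relevant dimension. It takes values in $[0,1]$, equals $1$ on the ball of radius $1/2$, and is supported in the open unit ball. We place bumps of height $h$, width $\ell$ and base area of order $\alpha$ on each face.

*For $n\ge3$*, put $\ell=h/\eta$ and $\alpha=v\ell^{n-2}$. Let $\xi\in\mathbb R^{n-1}$ collect the coordinates of $x-z$ other than $s$, with $x_n$ last. Use the functions
$$g(x)=h\,\beta\Big(\frac{4s}v-3\Big)\,\beta\Big(\frac{v\xi/s-\xi_0}\ell\Big).$$
Here $\xi_0$ runs over a grid of spacing $3\ell$ in $\prod_{j\le n-2}[-H_{j+1}/(2\kappa),H_{j+1}/(2\kappa)]\times\{0\}$. The supports lie in $Q_z$, since $\ell=o(H_2/\kappa)$.

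On the support, $v\xi/s$ has bounded derivative, so $\|\nabla g\|\le Ch/\ell=C\eta$. The last factor of $g$ is constant along rays from $z$. Hence $F^*\cdot\nabla g$ has the same form as $g$, with a different function of $s/v$, and its gradient is also $O(\eta)$. It follows that
$$D^2g\,F^*=\nabla(F^*\cdot\nabla g)-\nabla g=O(\eta).$$

*For $n=2$*, put $\ell=\alpha=\sqrt{hv/\eta}$, so that $h/\eta\le\ell=o(v)$. Use $g(x)=h\beta((x-x_0)/\ell)$, with centers spaced by $3\ell$ on the part of the face where $0.6v\le s\le0.9v$. Then $\|\nabla g\|\le Ch/\ell\le C\eta$ and $\|D^2g\,F^*\|\le Chv/\ell^2=C\eta$.

In both cases, enumerate the bumps as $g_1,\dots,g_M$. Their supports $A_i$ are disjoint and lie in $\{s\ge v/2\}$. Define the slivers
$$Z_i=\{x:-g_i(x)\le x_n<0\}.$$
Each sliver lies in a core. Each $g_i$ equals $h$ on a set of the form (base of area at least $c\alpha$) $\times[-h,0]$. Comparing $\alpha$ with the total area of the faces, we obtain
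$$|A_i|\le C\ell\alpha,\qquad|Z_i|\asymp h\alpha,\qquad M\asymp\frac{\kappa^{-n}}{h\alpha}.\tag{4}$$
The choices of $\alpha$ give
$$\frac1{h\alpha}=e^{E_nT+O(\sqrt T)},\qquad M=e^{d_nT+O(\sqrt T)}.\tag{5}$$

**Instances.** For $\sigma\in\{0,1\}^M$ let
$$\Theta_\sigma(x)=x+\sum_i\sigma_ig_i(x)e_n,\qquad F_\sigma=\frac{(\Theta_\sigma)_*F^*}{1+C_0\eta}.$$
The diffeomorphism $\Theta_\sigma$ preserves each $A_i$ and is the identity elsewhere. By (3) we can fix $C_0$ so that every $F_\sigma$ is $1$-Lipschitz. Each $F_\sigma$ vanishes outside $Q$. Together with $S_0^\flat$ and the uniform law $P_0$, it therefore forms an admissible instance.

Its time-$T$ map is $\Theta_\sigma\circ\phi_{T'}\circ\Theta_\sigma^{-1}$, and
$$\Theta_\sigma^{-1}(S_0^\flat)=S_0^\flat\setminus\bigcup_{\sigma_i=1}Z_i.$$
Put $V_i=\phi_{T'}(Z_i)$. By Lemma 6 and (4), these sets are disjoint, have comparable volumes, and satisfy $\sum_i|V_i|\ge c$. They avoid all the supports $A_j$. Consequently, the reachable set $S_T^\sigma$ satisfies
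$$V_i\subseteq S_T^\sigma\ \text{ if }\sigma_i=0,\qquad V_i\cap S_T^\sigma=\varnothing\ \text{ if }\sigma_i=1.\tag{6}$$
Fix a constant $\varepsilon_0\in(0,\frac1{10}\sum_i|V_i|]$ valid for all large $T$.

**Proof of Theorem 2.** Let $\sigma,\sigma'$ differ only at index $i$. The law of $\Theta_\sigma^{-1}(X_1)$ has density
$$\frac{\mathbf 1_{S_0^\flat}(\Theta_\sigma x)}{|S_0^\flat|}\Big(1+\sum_j\sigma_j\partial_ng_j(x)\Big)\le C.$$
By (4), the densities for $\sigma$ and $\sigma'$ differ in $L^1$ by at most $C(|Z_i|+|A_i|h/\ell)\le Ch\alpha$.

The maps $\Theta_\sigma\circ\phi_{T'}$ and $\Theta_{\sigma'}\circ\phi_{T'}$ agree outside $\phi_{-T'}(A_i)$. By Lemma 6(1), that set has volume $\kappa^{-n}|A_i|\le Ch\alpha$. The two endpoint laws are therefore within total variation $Ch\alpha$. By (5) and the bound on $N$, their $N$-fold products are within total variation $1/10$.

Draw $\sigma$ uniformly and define
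$$\epsilon_i=\frac{|(\widehat S_N\triangle S_T^\sigma)\cap V_i|}{|V_i|}\in[0,1].$$
For any fixed output, (6) shows that the values of $\epsilon_i$ under the two choices of $\sigma_i$ sum to one. Hence $\mathbb E\epsilon_i\ge\frac12(1-\frac1{10})=0.45$.

Let $\bar\epsilon$ be the average of the $\epsilon_i$ with weights proportional to $|V_i|$. It lies in $[0,1]$ and has mean at least $0.45$, so
$$\Pr(\bar\epsilon>0.1)\ge0.35/0.9>1/3.$$
On this event the volume error exceeds $\varepsilon_0$. Some fixed $\sigma$ therefore has failure probability greater than $1/3$. ∎

**Proof of Theorem 3.** Let $\Gamma_i=\bigcup_{t\ge0}\phi_{-t}(A_i)$. By Lemma 6(1), this is a truncated cone with its apex at a source. For $n\ge3$ the cones are disjoint, because $v\xi/s$ stays within $\ell$ of the corresponding $\xi_0$. Also $|\Gamma_i|\le Cv\ell^{n-1}=Ch\alpha/\eta$.

Each $\Theta_\sigma$ preserves every $\Gamma_i$. A forward $F^*$-orbit that starts outside $\Gamma_i$ never meets $A_i$. Thus a trajectory of $F_\sigma$ that starts outside $\Gamma_i$ does not depend on $\sigma_i$.

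Draw $\sigma$ uniformly, and let $\pi_i$ be the probability that some initial state lies in $\Gamma_i$. With the method's randomness fixed, the runs for the two values of $\sigma_i$ coincide until this happens. Hence $\mathbb E\epsilon_i\ge(1-\pi_i)/2$.

For i.i.d. sampling, $\pi_i\le CNh\alpha/\eta$. For adaptive sampling, $\sum_i\pi_i\le N$, and the weights defining $\bar\epsilon$ are at most $C/M$. By (5), the respective bounds on $N$ give $\mathbb E\bar\epsilon\ge0.45$. Conclude as in Theorem 2. ∎

**Proof of Theorem 4, part 2.** In every dimension, use round bumps $h\beta((x-x_0)/\ell)$ with $\ell=h/\eta$ and $\alpha=\ell^{n-1}$. Place their centers on a grid of spacing $3\ell$ in each face, with $0.6v\le s\le0.9v$ and the other coordinates in the middle half of their ranges. Then (4) holds, and $1/(h\alpha)=e^{n^2T+O(\sqrt T)}$.

Write $g_\sigma=\sum_i\sigma_ig_i$ and $\Theta_\sigma^t(x)=x+tg_\sigma(x)e_n$. During the first unit of time use the field
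$$-\big(g_\sigma\circ(\Theta_\sigma^{1-t})^{-1}\big)e_n.$$
It is $C\eta$-Lipschitz in space and generates $\Theta_\sigma^{-1}$. Afterwards use $F^*/(1+C_0\eta)$ for time $T$.

The map at time $T+1$ is $\phi_{T'}\circ\Theta_\sigma^{-1}$. Property (6) and the total variation bound $Ch\alpha$ hold as before, so the proof of Theorem 2 applies, after decreasing $\varepsilon_0$ if necessary. The extra unit of time is absorbed in the term $C\sqrt T$. ∎
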